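\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Multiple access channels that compute every finite function privately at a positive rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who share no keys and get no feedback want a receiver to learn a function of their observations and nothing more. We determine the memoryless finite-input multiple access channels on which this is possible for every finite function at a positive rate, when the receiver may collude with fewer than half of the users. We assume that all users follow the code and can affect the output. A coalition may learn the function with the other users' observations substituted in. The condition is that the channel law must not factor across any partition of the non-colluding users. If it holds, error and leakage decay exponentially. If it fails, even one AND cannot be computed privately. For a Gaussian CDMA system, at any non-zero noise level, the condition says that the graph of non-orthogonal signatures stays connected when the colluders are removed. For any number of colluders we give codes for $k$ function values with error and leakage $\epsilon$ and length $O(k\log^2(2k/\epsilon))$. On a CDMA system these reveal only what every code with small worst-case error must reveal.
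\end{abstract}

\section{Introduction}
A Multiple Access Channel (MAC) can deliver a function of the sources without delivering the sources \cite{NG}. Mohammadi, Gohari and Aghaeinia \cite{MGA} studied this for non-linear functions of measurements taken by cell-phones in a CDMA system. They pointed out that a scheme can be judged by its rate or by the privacy it leaves to the users. They noted that the two criteria agree in the K\"orner--Marton problem \cite{KM}, expected them to differ in general, and pursued the rate. Here we take up the privacy criterion.

Private transmission of \emph{sums} over a MAC has been studied in \cite{HY,VKT,Hayashi}. The known results for \emph{arbitrary} functions assume correlated keys \cite{FKN,NIMPC}, or an ideal device that outputs only a modular sum or a shuffle of the messages \cite{HIKR,BEGI}. A cellular uplink offers neither. Its output is noisy, it carries information about each separate input, and the base station may own some of the phones. We ask which channels nevertheless allow every function to be computed privately at a positive rate.

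Our main result answers this for finite-input memoryless MACs when a minority of the users collude. Any interference that connects the honest users is enough, however weak it is and whatever its algebraic form. No less will do. Thus orthogonal signatures are the worst choice for privacy, while one common signature permits private computation of every function at every noise level. We do not optimize the rates, which are small and depend on the function and the channel. For colluding majorities our rate decays as $1/\log^2k$, and we leave open whether it can be made constant.

Section \ref{sec:idea} gives the intuition and section \ref{sec:model} the model. Section \ref{sec:adder} treats an auxiliary problem on the noiseless adder. The main results are stated and compared with earlier work in section \ref{sec:main}. Section \ref{sec:ex} gives examples, including one in which the two criteria of \cite{MGA} differ by an unbounded factor. Section \ref{sec:proofs} contains the remaining proofs.

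\section{Interference as a Source of Privacy}
\label{sec:idea}
Take two users on the channel $Y=X_1+X_2$, with binary inputs and real addition. For uniform inputs, $I(X_1;Y)=I(X_2;Y)=0.5$ and $I(X_1,X_2;Y)=1.5$. Give each user a random codebook of rate $0.6$. A user who observes $1$ sends a random codeword, and a user who observes $0$ sends fair coins. Since $0.6>0.5$, one codebook is invisible behind the coins of the other user. Since $1.2<1.5$, two codebooks together cannot fill the output space, and the receiver notices. So the receiver learns the AND of the observations and almost nothing else. The argument needs only that the gap
$$I(X_1,X_2;Y)-I(X_1;Y)-I(X_2;Y)=I(X_1;X_2|Y)$$
is positive.

From AND we will get a private modulo-2 adder, and from the adder any function, with a small constant leakage per value. To remove this leakage at a constant rate, we spread the observations over many positions with an algebraic code. The difficulty is that colluders can try out all their possible inputs at each position separately. We answer this with random masks that are functions of a \emph{syndrome} of the users' data. The parity check matrix is chosen so that the syndrome hides the honest inputs, yet changes whenever the colluders change theirs.

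\section{The Communication Model}
\label{sec:model}
\begin{table}
\caption{Notation}\label{tab}\centering
\begin{tabular}{|c|l|}
\hline
Symbol & Description\\ \hline
$o_i\in\cO_i$ & Observation of user $i\in[L]$.\\ \hline
$H$, $\bar H$ & Honest users and colluding users.\\ \hline
$o_H\sim o'_H$ & Equal residual functions.\\ \hline
$k$, $n$ & Numbers of function values and channel uses.\\ \hline
$\mathbf s_i$ & Signature of user $i$.\\ \hline
$U(H)$ & The modulo-2 sum of $U_i$ over $i\in H$.\\ \hline
\end{tabular}
\end{table}

Table \ref{tab} lists the main symbols. There are $L$ users, and $f$ is a function on the finite set $\cO=\cO_1\times\dots\times\cO_L$. For $H\subseteq[L]$ we write $o_H=(o_i)_{i\in H}$ and $\bar H=[L]\setminus H$. The \emph{residual function} \cite{NIMPC} of $o_H$ is the map $o_{\bar H}\mapsto f(o_H,o_{\bar H})$. We write $o_H\sim o'_H$ if the two residual functions are equal. For $H=[L]$ this means $f(o)=f(o')$.

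The channel is memoryless, has finite input alphabets, and has densities $W(y|x_1,\dots,x_L)$ with respect to a common measure. Throughout we assume that \emph{every user can affect the output}: for each $i$ and some choice of the other inputs, the output law depends on $x_i$. The CDMA system of \cite{MGA} is the channel
\begin{equation}\label{eq:cdma}
Y=\textstyle\sum_{i}X_i\mathbf s_i+Z,\qquad X_i\in\{0,1\},
\end{equation}
with non-zero signatures $\mathbf s_i\in\mathbb R^N$ and $Z\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$.

\emph{Definition of a code:} User $i$ maps $o_i^k$ and private randomness to $n$ channel inputs. The users' random sources are independent, and there is no feedback. The receiver estimates $f(o[1]),\dots,f(o[k])$ from $Y^n$. The \emph{error} is the probability that some estimate is wrong, maximized over $o^k$. The rate is $k/n$.

\emph{Leakage:} Two laws are \emph{$\epsilon$-close} if their total variation distance is at most $\epsilon$. All users follow the code, but those in $\bar H$ may collude with the receiver. The coalition's \emph{view} consists of $Y^n$ and the observations and randomness of $\bar H$. The \emph{leakage for $H$} is the largest distance between the laws of the view under two inputs that agree on $\bar H$ and satisfy $o_H[j]\sim o'_H[j]$ for all $j$.

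\emph{Private computational capacity:} Let $\cH$ be a non-empty family of non-empty sets, the possible sets of honest users. The private computational capacity is the supremum of the rates at which the error and the leakage for every $H\in\cH$ can tend to zero as $k\to\infty$.

\emph{Linked sets:} A set $S$ of users \emph{splits} if it has a partition into non-empty sets $A$ and $B$ such that, for every $x_{\bar S}$ and almost every $y$, the matrix
$$\big[W(y|x_A,x_B,x_{\bar S})\big]_{x_A,x_B}$$
has rank at most one. Otherwise $S$ is \emph{linked}. Singletons are linked. The union of two intersecting linked sets is linked, since a split of the union would split one of them. So the maximal linked subsets of $H$ partition $H$, and we call them its \emph{components}. The \emph{component leakage for $H$} is defined like the leakage, but over inputs with $o_C[j]\sim o'_C[j]$ for all $j$ and every component $C$ of $H$. For linked $H$ the two notions coincide.

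We will use two elementary facts.

(F1) If $j$ laws are pairwise $\delta$-close and $j\delta<1$, each of them has the form $(1-j\delta)P^*+j\delta P'$, with the same law $P^*$. Indeed, their pointwise minimum has mass at least $1-j\delta$.

(F2) Among $r$ independent events of probability at most $\delta$, more than $a$ occur with probability at most $2^r\delta^a$.

\section{Private Computation Over the Modulo-2 Adder}
\label{sec:adder}
As a tool we need codes for one function value on an ideal channel. In an \emph{adder code} of length $m$, user $i$ maps $o_i$ to a random vector $U_i\in\F_2^m$, independently of the other users. The receiver decodes $f(o)$ from $U([L])$, where $U(H)=\sum_{i\in H}U_i$. The code has leakage at most $\epsilon$ if, for every $H$, the laws of $U(H)$ under any $o_H\sim o'_H$ are $\epsilon$-close. This is a robust additive randomized encoding in the sense of \cite{HIKR}. The robust constructions in \cite{HIKR,BF} rely on obfuscation, so we prove the statistical version that we need.

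Suppose that we are given finite sets $V_i$ and maps $\phi_i:V_i\to\F_2^d$. Put $V_H=\prod_{i\in H}V_i$, $V=V_{[L]}$ and $\phi(v_H)=\sum_{i\in H}\phi_i(v_i)$. Call $\beta\in\F_2^d$ \emph{live for $H$} if $\beta=\phi(v_{\bar H})$ for some $v_{\bar H}$, and \emph{dead for $H$} otherwise. For $H=[L]$ only $0$ is live. The first claim provides privacy on live sums, and the second deals with dead sums.

\begin{claim}\label{c:lift}
Let $a$ be a value taken by $f$. There are $V_i$, $\phi_i$ and labels $\xi_i:V_i\to\cO_i$ with the following properties. Let $N_H(\beta,o_H)$ count the $v_H$ with $\phi(v_H)=\beta$ and $\xi_i(v_i)=o_i$ for all $i\in H$. Then

(a) $N_{[L]}(0,o)>0$ if and only if $f(o)=a$;

(b) $N_H(\beta,o_H)=N_H(\beta,o'_H)$ if $\beta$ is live for $H$ and $o_H\sim o'_H$.
\end{claim}
\begin{proof}
(I) \emph{A finite group.} Let $\cE$ be the family of non-empty subsets of $[L]$. For $S\in\cE$, let $\Gamma_S$ be the group of permutations $\gamma$ of $\cO_S$ with $\gamma(o_S)\sim o_S$ for all $o_S$. It acts on $\cO$ and preserves $f$. For $\gamma\in\Gamma_S$, let $\tilde\gamma$ be the tuple of permutations of $\cO$, indexed by the subfamilies $\cA\subseteq\cE$, whose entry is $\gamma$ if $S\in\cA$ and the identity otherwise. Let $Q_\cA$ be the group generated by the $\tilde\Gamma_S$ with $S\in\cA$, and let $Q=Q_\cE$. It acts on $\cO$ through the entry indexed by $\cE$.

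The groups $\tilde\Gamma_S$ and $\tilde\Gamma_{S'}$ commute when $S\cap S'=\emptyset$. The rule $(\rho_Sw)_\cA=w_{\cA\setminus\{S\}}$ defines an endomorphism $\rho_S$ of $Q$ that kills $\tilde\Gamma_S$ and fixes all other generators. The $\rho_S$ commute and are idempotent.

Let $P_i$ be generated by the $\tilde\Gamma_S$ with $i\notin S$. It is the image, and the set of fixed points, of $\pi_i=\prod_{S\ni i}\rho_S$. Each $\rho_S$ maps $P_i$ into itself. An element of $\bigcap_iP_i$ is fixed by every $\rho_S$, so $\bigcap_iP_i=\{1\}$.

Put $K_S(w)=\rho_S(w)^{-1}w$. For $i\in S$ this depends only on the coset $P_iw$. Call $w_1,\dots,w_L$ \emph{compatible} if $K_S(w_i)=K_S(w_j)$, equivalently if $\rho_S$ fixes $w_iw_j^{-1}$, whenever $i,j\in S$. Compatibility is preserved if we apply one $\rho_S$ to all the $w_i$, multiply them all on the right by one element, or multiply $w_i$ on the left by an element of $P_i$.

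(II) \emph{Gluing.} We show by induction on $|\cA|$ that for compatible $w_i\in Q_\cA$ there is $w\in Q_\cA$ with $w_iw^{-1}\in P_i$ for all $i$. The argument is modelled on Moore's filling argument for simplicial groups \cite{May}. The case $\cA=\emptyset$ is trivial.

Suppose first that $\cA$ is the union of non-empty families $\cA_1$ and $\cA_2$, with every set of the first disjoint from every set of the second. Then $w_i=w_i'w_i''$ with $w'_i\in Q_{\cA_1}$ and $w''_i\in Q_{\cA_2}$. Both tuples are obtained by applying maps $\rho_S$, so both are compatible. Induction gives $w'$ and $w''$. Since the two subgroups commute, $w=w'w''$ works.

Otherwise, list $\cA$ as $S_1,\dots,S_r$. Suppose that $\rho_{S_l}w_i\in P_i$ for all $i$ and all $l<s$. Induction gives $u\in Q_{\cA\setminus\{S_s\}}$ with $\rho_{S_s}(w_i)u^{-1}\in P_i$ for all $i$. Applying $\rho_{S_l}$ shows that $\rho_{S_l}u\in\bigcap_iP_i=\{1\}$ for $l<s$. Replacing every $w_i$ by $w_iu^{-1}$ therefore extends the supposition to $l=s$. After $r$ such steps, which do not affect the existence of $w$, we have $\rho_Sw_i\in P_i$ for all $S\in\cA$.

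Now replace $w_i$ by $\pi_i(w_i)^{-1}w_i$. Then $\rho_Sw_i=1$, and hence $K_S(w_i)=w_i$, for all $S\in\cA$. So $w_i=w_j$ whenever $i,j\in S\in\cA$. As we are not in the first case, all the $w_i$ with $i\in\bigcup\cA$ equal a single element $w$. For the remaining $i$ we have $Q_\cA\subseteq P_i$. This completes the induction.

(III) \emph{The sets and maps.} Fix $o^*$ with $f(o^*)=a$. Let $V_i$ be the set of cosets $P_iw$, and put $\xi_i(P_iw)=(wo^*)_i$. This is well defined because $P_i$ does not change coordinate $i$. Index the coordinates of $\F_2^d$ by triples $(S,e,K)$, where $e$ is a two-element subset of $S$ and $K\in Q$. Let $\phi_i(P_iw)$ have a $1$ exactly where $i\in e$ and $K=K_S(w)$. Then $\phi(v)=0$ expresses compatibility. By (II), it holds exactly when $v=(P_iw)_{i\in[L]}$ for some $w$, and this $w$ is unique.

Part (a) follows because $Q$ preserves $f$ and $\Gamma_{[L]}$ is transitive on $f^{-1}(a)$. For (b), fix $v_{\bar H}$ with $\phi(v_{\bar H})=\beta$. Then $N_H(\beta,o_H)$ counts the $w$ with $P_jw=v_j$ for all $j\in\bar H$ and $(wo^*)_H=o_H$. Let $\gamma\in\Gamma_H$ exchange $o_H$ and $o'_H$. Since $\tilde\gamma\in P_j$ for $j\in\bar H$, the map $w\mapsto\tilde\gamma w$ is a bijection between the two sets being counted.
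\end{proof}

\begin{claim}\label{c:bit}
Fix $V_i$ and $\phi_i$, and let user $i$ hold $v_i\in V_i$ and a bit $b_i$. For every $\kappa\ge1$ there are independent random encodings $U_i$ of $(v_i,b_i)$, of length $O(\kappa)$, such that:

(a) if $\phi(v)=0$, then $b([L])$ can be decoded from $U([L])$ with error at most $2^{-\kappa}$;

(b) for every $H$, the law of $U(H)$ depends only on $\phi(v_H)$ and $b(H)$;

(c) if $\phi(v_H)$ is dead for $H$, then the laws of $U(H)$ for $b(H)=0$ and $b(H)=1$ are $2^{-\kappa}$-close.
\end{claim}
\begin{proof}
(I) Fix a non-empty set $S$ and $\delta>0$. We first obtain (a), (b), and (c) for $H=S$ only, with $\delta$ in place of $2^{-\kappa}$. Let $\cD$ be the set of $g\in V_S$ with $\phi(g)$ dead for $S$. If $\cD$ is empty, take $U_i=b_i$. Otherwise, for $g\in\cD$ and $i\in S$, define a tag $\tau_i(g)$. Its coordinates are indexed by pairs $(g',e)$, with $g'\in\cD$ and $e$ a two-element subset of $S$. It has a $1$ exactly where $g'=g$ and $i\in e$.

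The code consists of $R$ independent slots. In each slot a user in $S$ is \emph{real} with probability $\theta\le1/2$, and a user outside $S$ is always real. A real user draws $v'_i\in V_i$ uniformly and sends $(\phi_i(v'_i),0)$. Any other user draws $g\in\cD$ uniformly and sends the decoy $(\phi_i(g_i),\tau_i(g))$. Each user appends one bit. It is $b_i$ if the user is real and $v_i'=v_i$, and a fair coin otherwise. The sum over $H$ in one slot then equals $(u,s)$ with probability
$$\tfrac12\Big[\mu_H(u)+\frac{\theta^{|H\cap S|}}{|V_H|}(-1)^{s+b(H)}\mathbf 1\{u=(\phi(v_H),0)\}\Big],$$
where the law $\mu_H$ does not depend on the inputs. This gives (b).

Suppose that the vectors of all users sum to zero and some user sent decoy $g$. The tags force all of $S$ to have sent decoy $g$. Then $\phi(g)$ is live for $S$, a contradiction. Hence $\mu_{[L]}(0)\le\theta^{|S|}$. Take $R=\lceil\lambda\theta^{-|S|}\rceil$, and let the decoder add up $(-1)^s$ over the slots with $u=0$. When $\phi(v)=0$, this total has mean $(-1)^{b([L])}R\theta^{|S|}/|V|$ and variance at most $R\theta^{|S|}$. By Chebyshev's inequality, decoding by its sign has error at most $|V|^2/\lambda$. Fix $\lambda=|V|^2/\delta$.

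If $v_S\in\cD$, the decoys give $\mu_S(\phi(v_S),0)\ge p$, where $p=(2|\cD|)^{-|S|}$. Compare the law of $U(S)$ with the law in which all appended bits are fair coins. The $\chi^2$ divergence is at most $(1+\theta^{2|S|}/p)^R-1$, which tends to zero with $\theta$. A small $\theta$ therefore gives (c).

(II) By the Gilbert--Varshamov argument there is $\alpha>0$ such that, for all large $r$, some binary linear code of length $r+1$ has distance and dual distance above $2\alpha r+1$. User $i$ picks a uniform codeword with first coordinate $b_i$. It sends each of the other $r$ coordinates by scheme (I), always with the same $v_i$. The sum of the codewords over $H$ is a uniform codeword with first coordinate $b(H)$, so (b) persists.

The decoder corrects $\alpha r$ errors. If $v_S\in\cD$, then by (F1) the observation at each position is, with probability $1-2\delta$, drawn from a law that ignores the bit sent there. Any $\alpha r$ positions of the summed codeword are independent of $b(S)$. By (F2), a small fixed $\delta$ makes the error in (a) and the distance in (c) at most $2^{-r}$.

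(III) Finally, user $i$ writes $b_i$ as a sum of uniformly random bits, one for each non-empty $S$, and sends each by the scheme for that $S$. For a given $H$, the sums over $H$ of the pieces with $S\ne H$ are uniform and independent of $b(H)$. The remaining sum is hidden when $\phi(v_H)$ is dead. Taking $r=\kappa+O(1)$ proves the claim.
\end{proof}

\begin{claim}\label{c:adder}
For every $f$ and $\kappa\ge1$ there is an adder code of length $O(\kappa^2)$ with error and leakage at most $2^{-\kappa}$. The constant depends on $f$.
\end{claim}
\begin{proof}
For each value $a$ of $f$, run $O(\kappa)$ independent trials with the objects of Claim \ref{c:lift}. In a trial, user $i$ draws $v_i$ uniformly. It sets $b_i=0$ if $\xi_i(v_i)=o_i$, and otherwise lets $b_i$ be a fair coin. It sends $\phi_i(v_i)$ together with the encoding of Claim \ref{c:bit}, with parameter $\kappa'$. The probability that $\phi(v_H)=\beta$ and $b(H)=s$ is
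$$\tfrac12\big[\nu_H(\beta)+(-1)^sN_H(\beta,o_H)/|V_H|\big],$$
where $\nu_H$ does not depend on the observations. For live $\beta$, this is the same for $o_H\sim o'_H$. For dead $\beta$, the value of $b(H)$ affects the conditional law of $U(H)$ by at most $2^{-\kappa'}$. So each trial leaks at most $2^{-\kappa'}$.

The variable $(-1)^{b([L])}\mathbf 1\{\phi(v)=0\}$ can be decoded with error $2^{-\kappa'}$. Its mean is at least $1/|V|$ if $f(o)=a$, and zero otherwise. By Hoeffding's inequality, $O(\kappa)$ trials per value identify $f(o)$ with error $2^{-\kappa-1}$. Take $\kappa'=2\kappa+O(1)$.
\end{proof}

\section{Main results}
\label{sec:main}
The following results are proved in section \ref{sec:proofs}. In both theorems, $W$ is a finite-input memoryless MAC on which every user can affect the output.

\begin{theorem}\label{t:main}
Suppose that any two sets of $\cH$ intersect, as is the case when fewer than half of the users collude.

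(a) If every $H\in\cH$ is linked, then every finite function has positive private computational capacity. More precisely, there is a constant $c=c(f,W,\cH)$ such that for every $k$ some code with $n\le ck$ has error at most $2^{-k}$ and leakage at most $2^{-k}$ for all $H\in\cH$.

(b) If some $H\in\cH$ is not linked, then there are two users such that no code for the AND of their bits has error and leakage for $H$ both at most $0.1$. This holds for $k=1$ and every $n$.
\end{theorem}

The guarantees in (a) hold for all inputs, and so for every source distribution. Without collusion, continuity of conditional entropy then shows that the receiver's equivocation about the observations is within $o(1)$ of their entropy given the function values. This is the ideal that \cite{MGA} observed for the K\"orner--Marton problem.

\begin{theorem}\label{t:all}
For every finite function $f$ there is $c=c(f,W)$ such that, for all $k$ and $0<\epsilon<1$, some code with $n\le ck\log^2(2k/\epsilon)$ has error at most $\epsilon$ and component leakage at most $\epsilon$ for every set $H$.
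\end{theorem}

The \emph{interference graph} of a CDMA system joins users $i$ and $j$ when $\langle\mathbf s_i,\mathbf s_j\rangle\ne0$.

\begin{corollary}\label{cor}
Consider the channel \eqref{eq:cdma}, with non-zero signatures and any $\sigma>0$.

(a) A set is linked exactly when it induces a connected subgraph. Hence, for $t<L/2$, all finite functions have positive private computational capacity against up to $t$ colluders exactly when the graph stays connected after deletion of any $t$ or fewer vertices.

(b) In any code with error $\epsilon$, and for any component $C$ of any $H$, the coalition can recover the $k$ residual functions of $C$ with error at most $|\cO|\epsilon$. So the codes of Theorem \ref{t:all} reveal only what must be revealed.

(c) Without collusion, vanishing error and component leakage are achievable at a positive rate for every signature matrix.
\end{corollary}

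\subsection{Comparison with earlier work}
The codes of \cite{HY,VKT} compute sums for two users on a Gaussian channel. Hayashi \cite{Hayashi} gives a lower bound for modulo sums over a general MAC. In his three-user binary Gaussian example, it is positive only above a threshold on the signal amplitude. Theorem \ref{t:main} covers all finite functions, allows a colluding minority, and gives a necessary and sufficient condition on the channel.

The closest result for non-linear functions is that of Bitansky, Erabelli, Garg and Ishai \cite{BEGI}. They show that every function has a statistically private code over an ideal adder, when the receiver acts alone. They also obtain efficiency guarantees in terms of the complexity of $f$, which we do not. Theorem \ref{t:main} identifies all the channels that can replace the adder, and gives a constant rate with exponentially small leakage under minority collusion. It is a non-interactive counterpart of the completeness theorems for two-party computation \cite{Kilian}.

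Several of our tools are standard. These are soft covering \cite{HV,Cuff} and its use on a MAC \cite{Steinberg}, the cut-and-paste identity \cite{BJKS}, and replicated secret sharing \cite{ISN}. Using algebraic geometry codes to amplify a slightly leaky primitive at a constant rate follows \cite{CC,IKOPSW}. We add the syndrome masks so that this amplification survives collusion without interaction.

\section{Examples}
\label{sec:ex}
The running example of \cite{MGA} has $\mathbf s_1=(1,1)^t$, $\mathbf s_2=(1,0)^t$ and $\mathbf s_3=(0,1)^t$. Its interference graph is a path with user 1 in the middle. By Theorem \ref{t:main}, every function has positive private computational capacity, even if the base station may collude with either user 2 or user 3. If it colludes with user 1, it learns the residual functions of users 2 and 3 separately. For the function $\bar o_1o_2o_3+o_1\bar o_2\bar o_3$ considered in \cite{MGA}, these determine $o_2$ and $o_3$. A common signature of length one protects against any single colluder.

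Now keep only users 1 and 2, and let $f$ be the XOR. As $\sigma\to0$, the scheme of \cite{MGA} on the first chip approaches one function value per channel use. Consider instead a sequence of private codes with independent uniform observations, and write $\mathsf H$ for entropy. Privacy gives $\mathsf H(O_1^k|Y^n)=k-o(k)$. Fano's inequality gives $\mathsf H(O_1^k|X_1^n)=o(k)$, because from $X_1^n$ one can simulate user 2, the channel and the decoder. The second chip carries $X_1$ alone, so $\mathsf H(X_1^n|Y^n)\le nh(p_\sigma)$. Here $h$ is the binary entropy function and $p_\sigma=\Pr\{\mathcal N(0,\sigma^2)>1/2\}$. The private computational capacity is thus positive but at most $h(p_\sigma)$, which tends to zero with $\sigma$.

\section{Proofs}
\label{sec:proofs}
We first build a code for one function value over $W$.

\begin{claim}\label{c:xor}
On a two-user channel whose users form a linked set, the XOR of two bits has codes with arbitrarily small error and leakage for $H=\{1,2\}$.
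\end{claim}
\begin{proof}
Take independent uniform inputs. Their posterior given $y$ is proportional to $W(y|\cdot,\cdot)$, so $I(X_1;X_2|Y)>0$. We can therefore choose $R_1>I(X_1;Y)$, $R_2>I(X_2;Y)$ and $R_0$ with $R_1+R_2<R_0<I(X_1,X_2;Y)$.

Draw i.i.d.\ uniform codebooks of rates $R_1$ and $R_2$. A user with bit $1$ sends a uniformly chosen codeword, and a user with bit $0$ sends i.i.d.\ uniform symbols. Input $(0,0)$ gives the output law $P_Y^n$. The soft covering lemma \cite{HV,Cuff} says that a random codebook of rate above the mutual information gives an output law whose expected distance from $P_Y^n$ tends to zero. It applies to the inputs $(1,0)$ and $(0,1)$.

The receiver declares $1$ if some pair of codewords has $W^n(y^n|x_1^n,x_2^n)>2^{nR_0}P_Y^n(y^n)$. Under $P_Y^n$ this has probability at most $2^{n(R_1+R_2-R_0)}$, by Markov's inequality. Under input $(1,1)$ its probability, averaged over the codebooks, tends to one by the law of large numbers. So some codebooks compute AND with arbitrarily small error and leakage.

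For the XOR, the users split their bits into uniformly random summands $a_1,\dots,a_r$ and $b_1,\dots,b_r$. They run the AND code on every $(a_l,b_l)$ and every $(\bar a_l,\bar b_l)$. The correct outputs are equivalent to the integer sums $a_l+b_l$, which determine the XOR. Except with probability at most $2^{1-r}$, one of these sums is $1$. Exchanging $a_l$ and $b_l$ at the first such $l$ is a bijection that flips both users' bits and preserves all the sums. Choose $r$ large, and then the AND code accurate enough.
\end{proof}

Call a pair $\{i,j\}\subseteq S$ \emph{useful for $S$} if it is linked in some two-user channel obtained as follows. The users outside $S$ send fixed symbols, and the other users of $S$ send independent random symbols.

\begin{claim}\label{c:graph}
If $S$ is linked, its useful pairs form a connected graph on $S$.
\end{claim}
\begin{proof}
Suppose that no useful pair crosses the partition $S=A\cup B$. Fix $x_{\bar S}$. For vectors $p_l$ with positive entries, put
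$$\Phi_y(p)=\sum_{x_S}W(y|x_S,x_{\bar S})\prod_{l\in S}p_l(x_l).$$
Let $i\in A$ and $j\in B$. For almost every $y$, the bilinear form $(p_i,p_j)\mapsto\Phi_y(p)$ has rank at most one for all rational values of the other $p_l$, and by continuity for all values. Hence $\Phi_y\,\partial\partial'\Phi_y=\partial\Phi_y\,\partial'\Phi_y$, where $\partial$ is a derivative in an entry of $p_A$ and $\partial'$ a derivative in an entry of $p_B$.

Unless it vanishes identically, $\Phi_y$ is positive. The mixed derivatives of $\log\Phi_y$ then vanish, so $\Phi_y$ is a function of $p_A$ times a function of $p_B$. Letting the $p_l$ tend to point masses shows that $S$ splits, a contradiction.
\end{proof}

\begin{claim}\label{c:one}
For every finite function and every $\delta>0$, there is a code over $W$ with $k=1$, error at most $\delta$, and component leakage at most $\delta$ for every $H$.
\end{claim}
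\begin{proof}
User $i$ computes the vector $U_i\in\F_2^m$ of an adder code with error and leakage $\epsilon$. It writes $U_i$ as a sum of uniformly random pieces. There is one piece for each linked set $S$ and each pair $\{i,j\}$ useful for $S$, and there is one extra piece. The extra pieces are sent in turn with ordinary channel codes, which is possible because every user can affect the output. For each $S$ and each useful pair, a separate run of an $m$-bit XOR code delivers the sum of the two pieces. By Claim \ref{c:xor} we can give all these codes error and leakage at most $\eta$, for any $\eta>0$. The receiver adds everything to get $U([L])$, so the error is $\epsilon+O(\eta)$.

Fix $H$, and call a run \emph{safe} if its set $S$ lies in $H$. The colluders send only fixed symbols in a safe run. Up to distance $O(\eta)$, the view is therefore a random function of the colluders' data, the sums delivered by the safe runs, and the honest pieces outside the safe runs.

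Adding one vector to both pieces of a safe run changes none of these, and it adds that vector to $U_i$ and $U_j$. By Claim \ref{c:graph}, the safe runs connect each component $C$ of $H$. So, up to distance $O(\eta)$, the law of the view depends on the honest $U_i$ only through the sums $U(C)$. These sums are independent, and each has leakage $\epsilon$. The component leakage is at most $L\epsilon+O(\eta)$, with constants that depend only on $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
We define an auxiliary function $G$ that does not depend on $k$, and evaluate it $O(k)$ times.

(I) \emph{The function $G$.} Let $q=\ell^2$, where $\ell\ge8L+6$ is a power of two large enough that the values of $f$ can be identified with elements of $\F_q$. For $y_i\in\F_q^{\cO_i}$ and $y=(y_1,\dots,y_L)$, put
$$F(y)=\sum_{o\in\cO}f(o)\prod_{i}y_i[o_i].$$
Represent each observation by its indicator vector. Then $F$ agrees with $f$, and $o_H\sim o'_H$ give the same polynomial in $y_{\bar H}$.

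User $i$ holds $y_i$ and, for each $S\in\cH$ that contains $i$, a vector $r_{S,i}$ of the same length as $y$. Let $z$ be the collection of all these variables, and $z_H$ the part held by $H$. Define the syndrome $Mz$ to consist of
$$y+\sum_{S\in\cH}r_{S,\min S}\quad\text{and all}\quad r_{S,i}-r_{S,\min S}.$$
For each $H\in\cH$, the linear map $M$ has two properties.

\emph{Hiding.} Given a change $\Delta$ of $y_H$, let $\hat\Delta$ be the change of $z$ that adds $\Delta$ to $y_H$ and subtracts $\Delta$, padded with zeros, from every $r_{H,i}$. It involves only $z_H$, and $M\hat\Delta=0$.

\emph{Binding.} Every $S\in\cH$ meets $H$. So $Mz$ and $z_H$ determine every $r_{S,\min S}$, and hence $y$. Thus $y_{\bar H}=\Lambda(Mz,z_H)$ for a linear map $\Lambda$. This is the only use of the assumption that the sets of $\cH$ intersect.

User $i$ also holds a mask $J_i$, which is a polynomial of degree at most $L$ in the syndrome, given by its coefficients. Define
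$$G(z,J)=F(y)+\sum_{i=1}^LJ_i(Mz).$$
Given $z_H$ and $\Delta$, consider the polynomial
$$D(\zeta)=F\big(y_H+\Delta,\Lambda(\zeta,z_H)\big)-F\big(y_H,\Lambda(\zeta,z_H)\big).$$
It has degree at most $L$ in $\zeta$, and its coefficients are polynomials of degree at most $L$ in $(z_H,\Delta)$. With $i_0=\min H$, consider the substitution
\begin{equation}\label{eq:move}
z_H\mapsto z_H+\hat\Delta,\qquad J_{i_0}\mapsto J_{i_0}-D .
\end{equation}
By hiding, it leaves $Mz$ unchanged. By binding, $D(Mz)$ is exactly the change in $F(y)$, whatever the inputs of $\bar H$. So \eqref{eq:move} preserves the residual function of $H$ for $G$.

(II) \emph{The code.} By padding the observations, which costs at most a factor $\ell$, we may assume that $k=\ell^j$ with $j\ge1$. The Garcia--Stichtenoth tower \cite{GS} provides a curve over $\F_q$ of genus at most $k$ with at least $(\ell-1)k$ rational points. Among them choose distinct points: a point $P_\infty$, $k$ \emph{data points}, and $(8L+3)k$ \emph{code points}. Let $\cL_a$ be the space of functions on the curve whose only pole is at $P_\infty$, of order at most $4ak$. Then $\cL_a\cL_b\subseteq\cL_{a+b}$. By the Riemann--Roch theorem, a function in $\cL_1$ can take arbitrary values at any $2k$ of the data and code points.

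User $i$ chooses the following functions, independently and uniformly.
\begin{itemize}
\item Each entry of $y_i$ is chosen in $\cL_1$, subject to $y_i$ being the indicator vector of $o_i[j]$ at the $j$-th data point.
\item Each entry of each $r_{S,i}$ is chosen in $\cL_1$.
\item Each coefficient of $J_i$ is chosen in $\cL_L$, subject to vanishing at all data points.
\end{itemize}
At each code point the users evaluate their functions and independently run the code of Claim \ref{c:one} for $G$ on these values. We take $\delta=\delta'/\Omega$ there, where $\delta'=2^{-(8L+4)}$ and $\Omega$ is the number of inputs of $G$. Neither $G$ nor $\delta$ depends on $k$, so $n=O(k)$.

The function $G(z,J)$ lies in $\cL_{2L}$ and equals $f(o[j])$ at the $j$-th data point. Two distinct functions in $\cL_{2L}$ agree at no more than $8Lk$ points, so the receiver can correct $k$ wrong runs. By (F2), the error is at most $2^{(8L+3)k}\delta'^{\,k}=2^{-k}$.

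(III) \emph{Leakage.} Fix $H\in\cH$ and condition on the colluders' functions. Since $H$ is linked, each run has leakage at most $\delta$ for $H$. By (F1), each run can be simulated as follows. With probability $1-\delta'$, its view is drawn from a law that depends on the honest inputs only through their residual function for $G$. Otherwise the run is \emph{exposed}, and its view may depend on the honest inputs themselves. The set $E$ of exposed points is independent of the inputs. By (F2), $|E|>k$ with probability at most $2^{-k}$.

Fix $E$ with $|E|\le k$, and let $o_H[j]\sim o'_H[j]$ for all $j$. Choose $\Delta$, with entries in $\cL_1$, that vanishes on $E$ and changes the indicator vectors of $o_H[j]$ into those of $o'_H[j]$ at the data points. Apply \eqref{eq:move} to the honest users' functions. The coefficients of $D$ lie in $\cL_L$. They vanish at the data points, because there the two polynomials in $y_{\bar H}$ coincide. They vanish on $E$, because $\Delta$ does.

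The substitution translates $z_H$ by a fixed amount and $J_{i_0}$ by an amount that depends only on $z_H$. It is therefore a bijection from the equally likely encodings of $o_H^k$ to those of $o_H'^{\,k}$. It preserves the honest inputs on $E$, and by (I) it preserves their residual function at every code point. So, given $E$, the two views have the same law. The leakage is at most $2^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
Let $H$ split into $A$ and $B$. Take $f=o_io_j$ with $i\in A$ and $j\in B$, and fix all other observations. Let $p_{ab}$ be the density of the view when $(o_i,o_j)=(a,b)$. Given the colluders' randomness and $y^n$, the matrix $W^n(y^n|x_A^n,x_B^n,x_{\bar H}^n)$ is almost everywhere a Kronecker product of matrices of rank at most one. The groups $A$ and $B$ randomize independently, so $p_{00}p_{11}=p_{01}p_{10}$ almost everywhere.

Leakage at most $0.1$ gives $\int\sqrt{p_{01}p_{10}}\ge0.9$. Error at most $0.1$ gives $\int\sqrt{p_{00}p_{11}}\le2\sqrt{0.1}<0.9$, by the Cauchy--Schwarz inequality on the two decoding regions. This is a contradiction.
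\end{proof}

\begin{proof}[Proof of Theorem \ref{t:all}]
Concatenate $k$ independent copies of the code of Claim \ref{c:adder}. This gives an adder code for all $k$ values with error and leakage at most $k2^{-\kappa}$. Its length is $m=O(k\kappa^2)$, and we may assume that $m\ge\kappa$. Transmit it as in the proof of Claim \ref{c:one}. For the XOR runs, use Theorem \ref{t:main}(a) on the two-user channels. For the extra pieces, use channel codes of a sufficiently small constant rate. This gives $\eta=2^{-m}$ with $n=O(m)$. Take $\kappa=\log(2k/\epsilon)+O(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) The density of \eqref{eq:cdma} is a product of positive factors that each involve at most one input, times $\prod_{i<j}\exp(-x_ix_j\langle\mathbf s_i,\mathbf s_j\rangle/\sigma^2)$. It has rank one across a partition exactly when all inner products across the partition vanish.

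(b) The coalition subtracts its own signals and projects onto the span of the signatures of $C$. This removes the other components. It adds fresh noise in the orthogonal complement, and so obtains $\sum_{i\in C}X_i\mathbf s_i$ in white noise of variance $\sigma^2$. For each $\omega\in\cO_{\bar C}$, it adds simulated signals of the users outside $C$ with the constant observation $\omega$, and runs the decoder. This yields $f(o_C[j],\omega)$ for all $j$, with error at most $\epsilon$ for each $\omega$.

(c) The components of $[L]$ take turns while the other users send zeros. Each component $C$ delivers its residual functions by Theorem \ref{t:main}(a) with $\cH=\{C\}$. Together these determine the values of $f$, since replacing one component's observations by equivalent ones does not change $f$.
\end{proof}

\end{document}
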